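\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{mainagain}{Theorem \ref{th:main}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rset}{\hat{R}_{set}}
\newcommand{\Rratio}{\hat{R}_{ratio}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Shorter Path From Noise to Larger Rashomon Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rashomon ratio compares the set of near-optimal models with the hypothesis space. Semenova, Chen, Parr, and Rudin proved that, for ridge regression, this ratio strictly increases with additive attribute noise. Their proof evaluates two volumes, one of them through an earlier theorem involving the singular values of the data. We give a short, self-contained proof that evaluates neither. After a scalar change of units, the hypothesis space no longer depends on the noise, and the centered Rashomon sets are nested. The theorem follows from this inclusion. The inclusion also gives monotonicity for other measures of size, such as the range of predictions at a point.
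\end{abstract}

\section{Introduction}

On noisy data, a simple model is often as accurate as a complicated one. One explanation goes through the Rashomon effect \citep{breiman}: when a large share of the models fit about equally well, there is a good chance that a simple model is among them \citep{existence}. This share is called the \emph{Rashomon ratio}. Why should noise make it larger?

\citet{path} answer with a four-step path, supported partly by theorems and partly by experiments. In one setting they prove the whole implication from noise to the ratio. Their Theorem~7 says that \emph{for ridge regression, more attribute noise gives a strictly larger Rashomon ratio}. Since it establishes the thesis of their paper in a single statement, we regard it as the main theorem, and it is the one we reprove.

The theorem is not immediate, because noise shrinks both the set of good models and the hypothesis space. The original proof finds out which shrinks faster by calculation. It 1) shows that noise acts as a ridge penalty, 2) imports a formula for the volume of the Rashomon set in terms of singular values, 3) computes the volume of the hypothesis space, and 4) writes the quotient as a product and differentiates its factors.

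We keep the first step and replace the other three by one observation. \emph{If the coefficients are measured in units that make the total penalty equal to $\norm{u}^2$, then the hypothesis space stays fixed, and noise flattens the loss.} A flatter loss leaves more room around its minimum. The proof needs no diagonalization, determinant, or volume formula, and it relies on no cited result. Appendix~\ref{app:main} contains all of it.

As a supplement, we give brief derivations of the results of \citep{path} on loss variance and pattern diversity under uniform label noise. The main proof does not use them.

\section{Related Work}

\textbf{Rashomon sets for ridge regression.} These sets are known to be ellipsoids \citep{dong,existence}, and \citet{existence} computed their volume. That computation is the result imported in \citep{path}. We reuse its opening step, the expansion of a quadratic loss about its minimizer, and avoid the rest. The argument of \citep[Appendix~F]{path} is the only earlier proof of Theorem~\ref{th:main} that we know of.

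\textbf{Noise as regularization.} The equivalence between input noise and an $\ell_2$ penalty is classical \citep{bishop}, and its application to the Rashomon ratio is due to \citep{path}. \citet{boner} quantify the regularizing effect of several other noise models for decision trees and linear models.

\textbf{Growth of Rashomon sets under label noise.} \citet{existence} show that random label noise does not shrink the true Rashomon set. Closest in spirit to our argument is Theorem~7 of \citet{fox}. There, additive label noise leaves the center and Hessian of the ridge loss unchanged and raises a multiplicative tolerance, so the ellipsoids grow by inclusion. Under attribute noise with a fixed tolerance, the ellipsoids move and shrink. They grow by inclusion only after the rescaling and centering used here.

\section{Notation and Definitions}\label{sec:notation}

Let $X\in\R^{n\times m}$ have rows $x_1^T,\dots,x_n^T$, and let $Y=(y_1,\dots,y_n)\in\R^n$. We identify the linear model $x\mapsto\omega^Tx$ with $\omega\in\R^m$, and write $\norm{\cdot}$ for the Euclidean norm and $\V$ for volume. Fix a regularization parameter $C>0$, a maximum loss $\hat L_{\max}>0$, and a Rashomon parameter $\theta>0$.

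At noise level $\lambda\geq0$, each $x_i$ is replaced by $x_i+\epsilon_i$, where $\epsilon_i$ has mean zero and covariance $\lambda I$. This includes the noise $\mathcal N(0,\lambda I)$ of \citep{path}. Models are scored by the expected ridge loss
\[
\hat L_\lambda(\omega)=\E_\epsilon\Big[\frac1n\sum_{i=1}^n\big((x_i+\epsilon_i)^T\omega-y_i\big)^2\Big]+C\norm{\omega}^2 .
\]

\begin{definition}[Rashomon ratio under attribute noise \citep{path}]\label{def:ratio}
The hypothesis space and the Rashomon set at noise level $\lambda$ are
\[
\F_\lambda=\{\omega\in\R^m:(C+\lambda)\norm{\omega}^2\leq\hat L_{\max}\},\qquad
\Rset(\lambda)=\{\omega\in\R^m:\hat L_\lambda(\omega)\leq\min\hat L_\lambda+\theta\}.
\]
The Rashomon ratio is $\Rratio(\lambda)=\V(\Rset(\lambda))/\V(\F_\lambda)$.
\end{definition}

These are the quantities compared in \citep[Appendix~F]{path}. There, as here, the loss is averaged over the noise, the ball is defined by the effective penalty $C+\lambda$, and the numerator is the volume of the whole ellipsoid. We return to the last convention in Proposition~\ref{prop:inside}.

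\section{Attribute Noise Enlarges the Rescaled Rashomon Set}\label{sec:main}

\subsection{The Rashomon Ratio Increases}

The following is Theorem~7 of \citep{path}. Nothing is assumed about the rank of $X$ beyond $X\neq0$, or about the relative sizes of $n$ and $m$.

\begin{theorem}[More attribute noise gives a larger Rashomon ratio]\label{th:main}
If $X\neq0$ and $0\leq\lambda_1<\lambda_2$, then $\Rratio(\lambda_1)<\Rratio(\lambda_2)$.
\end{theorem}

We prove Theorem~\ref{th:main} in Appendix~\ref{app:main}. In the coordinates $u=\sqrt{C+\lambda}\,\omega$, the hypothesis space is a fixed ball, and the Rashomon set is a translate of
\[
K_\lambda=\Big\{v:\ \norm{v}^2+\frac{\norm{Xv}^2}{n(C+\lambda)}\leq\theta\Big\}.
\]
The noise level now appears only once, in a denominator, so $K_\lambda$ grows with $\lambda$.

\subsection{The Same Rescaling Answers Two Further Questions}

Volume is only one way to measure a set of models. Because the proof produces an inclusion, it applies to other measures as well.

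\begin{corollary}[Other measures of size]\label{cor:size}
Let $\mu$ assign a positive number to each full-dimensional ellipsoid in $\R^m$. Suppose that $\mu$ is translation invariant, monotone under inclusion, and homogeneous, meaning that for some $k$ we have $\mu(sK)=s^k\mu(K)$ for all $K$ and $s>0$. Then $\mu(\Rset(\lambda))/\mu(\F_\lambda)$ is nondecreasing in $\lambda$.
\end{corollary}

See Appendix~\ref{app:further} for the proof. For example, fix $x\neq0$ and take $\mu(K)=\max_{\omega,\omega'\in K}(\omega-\omega')^Tx$. Then the range of predictions of the good models at $x$, relative to the range over the hypothesis space, never decreases with noise.

One may also ask whether the ellipsoid lies inside the hypothesis space, so that the ratio is literally a fraction of that space.

\begin{proposition}[The Rashomon set lies in the hypothesis space]\label{prop:inside}
Let $\hat L(0)=\norm{Y}^2/n$ be the loss of the zero model. If $\sqrt\theta+\frac12\hat L(0)^{1/2}\leq\hat L_{\max}^{1/2}$, then $\Rset(\lambda)\subseteq\F_\lambda$ for every $\lambda\geq0$.
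\end{proposition}

This is also proved in Appendix~\ref{app:further}. For the value $\hat L_{\max}=\hat L(0)$ mentioned in \citep{path}, the condition reads $\theta\leq\hat L(0)/4$. In that range, Theorem~\ref{th:main} holds equally for the variant whose numerator counts only models in $\F_\lambda$. That variant needs some restriction on $\theta$, since for large $\theta$ both of its ratios equal $1$. Theorem~\ref{th:main} itself needs none.

\section{Label Noise Raises the Variance and the Bound on Pattern Diversity}\label{sec:label}

We turn briefly to classification, with labels in $\{-1,1\}$ and 0-1 loss. Let $\D_\rho$ and $S_\rho$ be obtained from a distribution $\D$ and a dataset $S$ of size $n$ by flipping labels independently with probability $\rho\in(0,\frac12)$. Write $L_{\D}$ and $\hat L_S$ for the true and empirical risks, and $\sigma^2(f,\D)$ for the variance of the loss of $f$.

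For a class $\F$, put $\ell=\min_{f\in\F}\hat L_S(f)$ and $\ell_\rho=\min_{f\in\F}\E\hat L_{S_\rho}(f)$. A \emph{pattern} is the vector of predictions on $S$ of some $f\in\F$ with $\hat L_S(f)\leq\ell+\theta$, where we now allow $\theta=0$. The \emph{pattern diversity} $div$ is the expected fraction of samples on which two independent, uniformly chosen patterns differ. Let $a_i$ be the fraction of patterns that are correct on sample $i$, and let $U(t)=2(t+\theta)(1-t-\theta)+2\theta$.

\begin{proposition}[Uniform label noise; compare Theorems 2 and 9--11 of \citep{path}]\label{prop:label}\
\begin{enumerate}
\item[(a)] $\sigma^2(f,\D_\rho)=\frac14-(1-2\rho)^2\big(\frac12-L_{\D}(f)\big)^2$. This is strictly increasing in $\rho$ if and only if $L_{\D}(f)\neq\frac12$.
\item[(b)] $div=\frac2n\sum_i a_i(1-a_i)\leq2(1-\ell)(\ell+\theta)$. In particular, $div\leq U(\ell)$ when $\ell+\theta\leq1$.
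\item[(c)] If $\ell<\frac12$ and $\ell_\rho<\frac12-\theta$, then $U(\ell)<U(\ell_\rho)$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:label}, condenses the calculations of \citep{path} and uses the same ideas. Part (a) covers the case $L_{\D}(f)<\frac12$ treated by their proof. The condition in (b) says only that the risk threshold does not exceed the largest possible risk.

\section{Limitations}

Like the original theorem, Theorem~\ref{th:main} concerns the expected loss and makes no claim about a single draw of the noise. Our proof uses the fact that the loss is quadratic, so that the shape of the Rashomon set does not depend on its center. It also does not give the numerical value of the ratio, which the longer proof does.

We do not revisit the generalization bounds of \citep{path} or their other noise models. Nor do we reprove their Proposition~6 on decision trees, which needs a stronger hypothesis, as the example in Appendix~\ref{app:trees} shows. That proposition plays no part in either proof of Theorem~\ref{th:main}.

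\section*{Conclusion}

For ridge regression, attribute noise contracts the hypothesis space equally in all directions. It contracts the Rashomon set by the same factor in directions that the data do not constrain, and by less in all others. Once the common contraction is removed, the growth of the Rashomon ratio is an inclusion between two sets.

\appendix

\section{Proof for Theorem \ref{th:main}}\label{app:main}

\begin{mainagain}[More attribute noise gives a larger Rashomon ratio]
If $X\neq0$ and $0\leq\lambda_1<\lambda_2$, then $\Rratio(\lambda_1)<\Rratio(\lambda_2)$.
\end{mainagain}

\begin{proof}
Since $\epsilon_i^T\omega$ has mean $0$ and variance $\lambda\norm{\omega}^2$,
\begin{equation}\label{eq:loss}
\hat L_\lambda(\omega)=\tfrac1n\norm{X\omega-Y}^2+(C+\lambda)\norm{\omega}^2 .
\end{equation}
Substitute $u=\sqrt{C+\lambda}\,\omega$, which preserves ratios of volumes. Then $\F_\lambda$ becomes the fixed ball $B=\{u:\norm{u}^2\leq\hat L_{\max}\}$, and the loss becomes an affine function of $u$ plus the positive definite form
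\[
q_\lambda(u)=\norm{u}^2+\frac{\norm{Xu}^2}{n(C+\lambda)} .
\]
The linear term vanishes when we expand the loss about its minimizer $\hat u$, so the excess loss at $\hat u+v$ is $q_\lambda(v)$. The Rashomon set thus becomes $\hat u+K_\lambda$, where $K_\lambda=\{q_\lambda\leq\theta\}$ is bounded, and
\[
\Rratio(\lambda)=\V(K_\lambda)/\V(B).
\]
Now $q_{\lambda_2}(v)\leq q_{\lambda_1}(v)$, strictly if $Xv\neq0$. Hence $K_{\lambda_1}\subseteq K_{\lambda_2}$. The difference contains the open set $\{q_{\lambda_2}<\theta<q_{\lambda_1}\}$, which is nonempty because it contains a multiple of any $v$ with $Xv\neq0$. Therefore $\V(K_{\lambda_1})<\V(K_{\lambda_2})$.
\end{proof}

\section{Proofs for Corollary \ref{cor:size} and Proposition \ref{prop:inside}}\label{app:further}

We keep the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of Corollary \ref{cor:size}]
By homogeneity and translation invariance, the quotient equals $\mu(K_\lambda)/\mu(B)$. The sets $K_\lambda$ grow with $\lambda$, and $\mu$ is monotone.
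\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inside}]
Let $\hat\omega$ minimize \eqref{eq:loss}. The gradient at $\hat\omega$ is zero, and taking its inner product with $\hat\omega$ gives
\[
\norm{\hat u}^2=(C+\lambda)\norm{\hat\omega}^2=\tfrac1n(X\hat\omega)^T(Y-X\hat\omega)
=\tfrac1{4n}\norm{Y}^2-\tfrac1n\norm{X\hat\omega-\tfrac12Y}^2\leq\tfrac14\hat L(0).
\]
Every $v\in K_\lambda$ has $\norm{v}\leq\sqrt\theta$, so $\hat u+K_\lambda\subseteq B$ by the triangle inequality.
\end{proof}

\section{Proof for Proposition \ref{prop:label}}\label{app:label}

\begin{proof}
We have $\frac12-L_{\D}(f)=\frac12\E[yf(x)]$, and the noise multiplies $y$ by an independent sign of mean $1-2\rho$. Hence
\begin{equation}\label{eq:flip}
\tfrac12-L_{\D_\rho}(f)=(1-2\rho)\big(\tfrac12-L_{\D}(f)\big).
\end{equation}

(a) A Bernoulli variable with mean $p$ has variance $\frac14-(\frac12-p)^2$. Take $p=L_{\D_\rho}(f)$ and use \eqref{eq:flip}.

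(b) Two patterns differ on sample $i$ when exactly one of them is correct there, which has probability $2a_i(1-a_i)$. This gives the identity. The mean $\bar a$ of the $a_i$ is the average accuracy of a pattern, so $\ell\leq1-\bar a\leq\ell+\theta$. By concavity,
\[
div\leq2\bar a(1-\bar a)\leq2(1-\ell)(\ell+\theta)=U(\ell)-2\theta(1-\ell-\theta).
\]

(c) Applying \eqref{eq:flip} to the empirical distribution of $S$ gives $\frac12-\ell_\rho=(1-2\rho)(\frac12-\ell)$, so $\ell<\ell_\rho$. The function $U$ is strictly increasing for $t\leq\frac12-\theta$.
\end{proof}

\section{An Example for Decision Trees}\label{app:trees}

Proposition~6 of \citep{path} considers fully grown trees on $m<2^{2^d}$ binary features, with no feature repeated along a path. It asserts that the fraction of trees within $\theta$ of the optimal empirical risk is smaller at depth $d+1$ than at depth $d$, under two assumptions. First, in each leaf of each such tree, correct points outnumber incorrect ones by at least $\lceil\theta n\rceil$. Second, there are at least $d$ features on which alone no such tree can be built.

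Take $m=4$ and $d=2$, and code the features as $\pm1$. The function
\[
g(x)=x_1x_2+x_1x_3x_4+x_2x_3x_4
\]
equals $3$ at the four points with $x_1=x_2=x_3x_4$, and $-1$ at the other twelve. Include each $x$ in the dataset $|g(x)|$ times, with label $\operatorname{sign}g(x)$. Then $n=24$. Let $\theta=1/48$, so that only optimal trees are in the Rashomon set and $\lceil\theta n\rceil=1$.

The sum of the labels in a leaf is the sum of $g$ over the corresponding subcube. A monomial contributes only if all of its variables are tested on the path to the leaf.
\begin{itemize}
\item At depth $3$, exactly one monomial contributes, so every leaf has label sum $\pm2$. Each choice of splits therefore has exactly one optimal labeling of its eight leaves, and all these trees have the same risk. The ratio is $1/256$.
\item At depth $2$, the label sum is $\pm4$ if the path tests $x_1$ and $x_2$, and $0$ otherwise. Exactly two of the $4\cdot3^2\cdot2^4=576$ trees are optimal. The ratio is $1/288$.
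\end{itemize}
The first assumption holds at both depths. The second holds because every model using only $x_3$ and $x_4$ has risk $\frac12$, whereas the optimal risk is $\frac16$. Yet the ratio is larger at the greater depth.

\end{document}
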